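# Near-optimal query bounds for quantum anomaly detection on well-conditioned amplitude-encoded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomaly detection based on density estimation (ADDE) fits a Gaussian to each of the $d$ features of $M$ training points and scores a new point by its log-density. Liang et al. proposed a quantum version for amplitude-encoded data. Guo et al. showed that it cannot be executed and replaced it by an algorithm that reads the entries digitally. We ask what the score costs when only the amplitude encoding is available. For real unit vectors with amplitudes $O(d^{-1/2})$ and feature variances $\Omega(1/d)$, we estimate the score to additive error $\varepsilon$ with $\widetilde O(d/\varepsilon+d/\sqrt\varepsilon)$ state-preparation queries, independently of $M$. Direct use of known amplitude transformations gives $\widetilde O(d^{3/2}/\varepsilon)$. For even $d$ and $\varepsilon\le d/\mathrm{polylog}\,d$, our bound is optimal up to logarithmic factors for every $M\ge2$. The saving depends on fitting the Gaussian to the amplitudes themselves. If it is fitted to their logarithms, then under analogous assumptions and for $M\ge d^2/\varepsilon$ the complexity is $\widetilde\Theta(d^{3/2}/\varepsilon)$.

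## I. Introduction

Anomaly detection asks whether a new observation is consistent with data known to be normal [1]. One of the simplest methods, the ADDE algorithm, fits an independent Gaussian to every feature and flags points of low density.

A quantum algorithm can receive the data in two ways. A *digital* oracle returns the bits of a requested entry. An *analog* oracle prepares a state whose amplitudes are the entries, which is the natural model when a quantum circuit produces the data.

Liu and Rebentrost [2] studied anomaly detection for analog data, and Liang et al. [3] claimed an ADDE algorithm with cost logarithmic in $M$ and $d$. Guo et al. [4] observed that the latter applies controlled rotations to amplitudes as if they were stored bits. They gave a replacement with $O(d^3/\varepsilon^3)$ queries, but to a digital oracle, which is also the model of the later work [5]. This leaves the original problem unresolved. Amplitudes can be transformed nonlinearly [6–8], but those occurring here have size about $d^{-1/2}$. Each transformation therefore costs about $\sqrt d$ queries, and the score costs $\widetilde O(d^{3/2}/\varepsilon)$.

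In this paper, we determine the analog query complexity of the score up to logarithmic factors, for well-conditioned data. The factor $\sqrt d$ disappears for $\varepsilon\le1$, although no algorithm has cost polylogarithmic in $d$. For large training sets the factor returns if the features are first replaced by their logarithms, a common preprocessing step that is free in the digital model. Table I summarizes the bounds.

**TABLE I.** Query complexity of the score. The assumptions are stated in Sec. II.

| Features | Oracle | Method | Queries |
|---|---|---|---|
| entries | digital | Ref. [4] | $O(d^3/\varepsilon^3)$ |
| entries | analog | direct use of [6–8] | $\widetilde O(d^{3/2}/\varepsilon)$ |
| entries | analog | Theorem 1 | $\widetilde\Theta(d/\varepsilon+d/\sqrt\varepsilon)$ |
| logarithms, $M\ge d^2/\varepsilon$ | analog | Theorem 2 | $\widetilde\Theta(d^{3/2}/\varepsilon)$ |

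Several ingredients come from earlier work. Matching a fresh sample against stored ones underlies collision algorithms [9,10], and Bhateja et al. [11] use it coherently to prepare Hadamard products. Xiong [12] estimates integer power sums by reflecting about a batch of samples. We also use reflections built from symmetric projectors [13] and state preparation along a path [14]. Our batch stores partial evaluations of a nonlinear function. A rough variance, computed inside it from a few training states, keeps these evaluations balanced and makes the cost independent of $M$.

The lower bounds combine moment matching [15] with the adversary method [16]. The adversary operator is in the spirit of [17], and its exponents are those of multi-collision finding [18].

Section II reviews the model and states the results. Section III gives the main subroutine, Sec. IV applies it to ADDE, and Sec. V concludes. The lower bounds are proved in Appendices A and B.

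## II. Review of the ADDE algorithm and statement of results

### A. ADDE algorithm with analog input

Let $x^1,\dots,x^M\in\mathbb R^d$ be the training points and $x^0$ the new point, all unit vectors. Following [3], we are given
$$U=\sum_{i=0}^M|i\rangle\langle i|\otimes U_i,\qquad U_i|0\rangle=\sum_{j=1}^d x^i_j|j\rangle .$$
Here $|0\rangle$ is a blank state, and the $U_i$ are otherwise arbitrary. A query is one use of controlled $U$ or $U^\dagger$. We count only queries and require success probability $2/3$.

Put
$$u^i_j=\sqrt d\,x^i_j,\quad \bar u_j=\frac1M\sum_{i=1}^M u^i_j,\quad v_j=\frac1M\sum_{i=1}^M(u^i_j-\bar u_j)^2,\quad w_j=u^0_j-\bar u_j .$$
The ADDE score is
$$\ln P(x^0)=\frac d2\ln\frac d{2\pi}-\frac12\sum_{j=1}^d\Big(\ln v_j+\frac{w_j^2}{v_j}\Big).\tag{1}$$
We call the data *well-conditioned* if, for a known $C$ and all $i,j$,
$$|u^i_j|\le C,\qquad v_j\ge C^{-2}.\tag{2}$$
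These are the boundedness assumptions of [4], rescaled to unit vectors.

The *logarithmic score* is the ADDE score of the features $\ln x^i_j$. For it we assume instead that $1/C\le u^i_j\le C$ and that each of these features has training variance at least $C^{-2}$.

### B. Results

Except in Sec. III, $\widetilde O$ hides factors polynomial in $C$ and $\log(d+d/\varepsilon)$. It never hides a dependence on $M$. Below, $c$ and $d_0$ are absolute constants.

**Theorem 1.** Consider estimating (1) to additive error $\varepsilon\in(0,d]$ under (2), with any $M\ge2$.

(a) $\widetilde O(d/\varepsilon+d/\sqrt\varepsilon)$ queries suffice.

(b) If $C\ge6$, $d\ge d_0$ is even and $\varepsilon\le d/\log^c d$, then $\Omega\big(d/\varepsilon+d/(\sqrt\varepsilon\log^c d)\big)$ queries are necessary.

**Theorem 2.** Let $C,d,\varepsilon$ be as in Theorem 1(b), and let $M\ge d^2/\varepsilon$.

(a) Estimating the logarithmic score to error $\varepsilon$ requires $\Omega\big(d^{3/2}/(\varepsilon\log^c d)\big)$ queries, and $\widetilde O(d^{3/2}/\varepsilon)$ suffice.

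(b) Under (2), estimating the sum of third moments $\sum_j M^{-1}\sum_{i=1}^M(u^i_j)^3$ to error $\varepsilon$ requires $\Omega(d^{4/3}/\varepsilon)$ queries.

For $\varepsilon\le1$ and $M\ge d/\varepsilon$, a digital oracle also needs $\Omega(d/\varepsilon)$ queries for (1), as shown in Appendix B. In that range, analog access loses only logarithmic factors.

### C. Standard tools

A unitary *block-encodes* $A$ if $A$ is its compression between two known subspaces. Known contractions can be block-encoded without queries. All reflections below are controlled.

**(T1)** [19] Suppose a block-encoded $A$ has no singular value in $(g/2,g)$. The reflection about its right singular vectors with singular value at most $g/2$ can be implemented to error $\delta$ with $O(g^{-1}\log\delta^{-1})$ uses.

**(T2)** [20] If $|\langle\psi|\psi'\rangle|\ge1/2$, then $O(\log\delta^{-1})$ reflections about the two states map $\psi$ to $\psi'$, up to a phase and error $\delta$.

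**(T3)** [21] Let $V$ be unitary and $Q$ a projector. Suppose $QVQ=\sin(\pi/26)\,WQ$, where $W$ is unitary on the range of $Q$. Then 13 uses of $V^{\pm1}$ and 12 reflections about $Q$ implement $W$ exactly on that range.

**(T4)** [22] For a known state $\psi$, the number $|\langle\psi|\chi\rangle|^2$ can be estimated to error $\eta$, with failure probability $\delta$, using $O(\eta^{-1}\log\delta^{-1})$ reflections about $\chi$.

The direct method in Table I works as follows. By [8, Theorem 2], $O(1)$ queries block-encode $\mathrm{diag}(x^i_j)$. Singular value amplification [19] gives $\mathrm{diag}(u^i_j/2C)$ with $\widetilde O(\sqrt d)$ queries. Compressing to the uniform superposition over $i$ takes column means. On the promised ranges, logarithms and reciprocals need polynomials of degree $\widetilde O(1)$ [19].

Thus the diagonal matrix of the $d$ summands of either score has a block-encoding with normalization $\widetilde O(1)$ and cost $\widetilde O(\sqrt d)$. Amplitude estimation of its normalized trace, to error $\varepsilon/d$, proves the upper bound in Theorem 2(a).

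## III. Repeated reflections about a nonlinear image of the data

### A. Algorithm

Suppose that one query prepares a unit vector $|a\rangle=d^{-1/2}\sum_j|j\rangle\otimes a_j$, where the $a_j$ lie in a space $\mathcal A$ of any finite dimension.

A *program* is a sequence of known linear maps $B_t:\mathcal H_{t-1}\otimes\mathcal A\to\mathcal H_t$, for $t=1,\dots,K$. On feature $j$ it applies, in order, the maps
$$N_{j,t}\,\zeta=B_t(\zeta\otimes a_j).$$
It has *size* at most $s$ if $K$, all $\|B_t\|$, and the norms of all consecutive products $N_{j,t}\cdots N_{j,t'}$ are at most $s$. When $\mathcal H_0=\mathbb C$, its *output* is $\phi_j=N_{j,K}\cdots N_{j,1}1$.

Let $\chi$ be the unit vector proportional to
$$|\bot\rangle+d^{-1/2}\sum_j|j\rangle\otimes\phi_j,\tag{3}$$
where $|\bot\rangle$ is a known unit vector in an orthogonal sector.

**Proposition 1.** For a program of size at most $s$, any circuit made of known gates and $T\ge1$ reflections about $\chi$ can be simulated to error $\delta$ with $\widetilde O(T+\sqrt{Td})$ queries. In this section, $\widetilde O$ hides factors polynomial in $s$ and $\log(Td/\delta)$.

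Let $\mathcal H=\bigoplus_{t=0}^K\mathcal H_t$, and take $|\bot\rangle=d^{-1/2}\sum_j|j\rangle\otimes1\in\mathbb C^d\otimes\mathcal H_0$. For $\theta\in[0,1]$, let $B:\mathcal H\otimes\mathcal A\to\mathcal H$ have the blocks $\theta B_1,B_2,\dots,B_K$. Define
$$N=\sum_j|j\rangle\langle j|\otimes B(\,\cdot\otimes a_j),\qquad h_\theta=(I-N)^{-1}|\bot\rangle,\qquad \xi_\theta=h_\theta/\|h_\theta\|.$$
The vector $h_1$ is a history state: it contains every intermediate value of the program. Put
$$g=\frac1{2s^2},\qquad k=\lfloor\sqrt{\min(T,d)}\rfloor,\qquad r=k^2,\qquad \Xi_\theta=\xi_\theta^{\otimes r}.$$

***Step 1.*** *Construct the reflection about $\Xi_\theta$.*

(1.1) Set $L=I-N-|\bot\rangle\langle\bot|$ and $\mathbf L=\sum_{q=1}^r|q\rangle\otimes L^{(q)}$. The superscript specifies the register acted on.

(1.2) Let $\Pi$ project onto the index tuples $(j_1,\dots,j_r)$ in which no value occurs more than $\ell$ times, with $\ell$ chosen below. Define
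$$\mathbf L'\zeta=\mathbf L\Pi\zeta\oplus(I-\Pi)\zeta .$$

(1.3) Define a known map $Y$ that sends a fresh sample to the registers holding its index. For $\zeta$ with index tuple $(j_1,\dots,j_r)$ and $e\in\mathcal A$, let
$$Y(|j\rangle\otimes e\otimes\zeta)=\sum_{q:\,j_q=j}|q\rangle\otimes B^{(q)}(\Pi\zeta\otimes e).$$
Then
$$\sum_q|q\rangle\otimes N^{(q)}\Pi\zeta=\sqrt d\;Y(|a\rangle\otimes\zeta).\tag{4}$$

(1.4) Use (4) to block-encode a multiple of $\mathbf L'$. Apply (T1) to reflect about its lowest right singular vector.

***Step 2.*** *Prepare $\Xi_1$.*

Start from the known state $\Xi_0=|\bot\rangle^{\otimes r}$. Increase $\theta$ to 1 in $\lceil k/g\rceil$ equal increments, applying (T2) at each.

***Step 3.*** *Run the circuit.*

(3.1) Replace each reflection about $\chi$ by a circuit of reflections about $\xi_1$, as explained in (iii) below. Divide the result into segments with at most $k$ such reflections.

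(3.2) Within a segment, assign a separate group of $k$ stored registers to each reflection. Let $S$ be the symmetric projector on that group together with the target register. Replace the reflection by the known contraction
$$F=\frac{2(k+1)}{k+2}S-I$$
when its control is on, and by $\frac{k}{k+2}I$ when it is off.

(3.3) Amplify the segment with (T3), using reflections about $\Xi_1$.

### B. Complexity analysis

(i) Step 1 costs $\widetilde O(\sqrt d)$ queries per reflection.

Since $N^{K+1}=0$ and $\|N^p\|\le s$, we have $\|(I-N)^{-1}\|\le1+Ks\le1/g$. Also $\langle\bot|h_\theta\rangle=1$ and
$$(I-N)^{-1}L\zeta=\zeta-\langle\bot|\zeta\rangle h_\theta .$$
Thus $L\xi_\theta=0$ and $L^\dagger L\ge g^2(I-|\xi_\theta\rangle\langle\xi_\theta|)$. Summing over registers gives
$$\mathbf L\Xi_\theta=0,\qquad \mathbf L^\dagger\mathbf L\ge g^2(I-|\Xi_\theta\rangle\langle\Xi_\theta|).$$
If $\zeta\perp\Pi\Xi_\theta$, then $\Pi\zeta\perp\Xi_\theta$, so $\|\mathbf L'\zeta\|\ge g\|\zeta\|$. Hence $\mathbf L'$ has at most one singular value below $g$.

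Each index has probability at most $1/(g^2d)$ in $\xi_\theta$. Since $r\le d$, for $\ell\ge2e/g^2$ we get
$$\|(I-\Pi)\Xi_\theta\|^2\le d\binom r\ell(g^2d)^{-\ell}\le d\,2^{-\ell}.$$
Using $\mathbf L\Pi\Xi_\theta=-\mathbf L(I-\Pi)\Xi_\theta$, it follows that
$$\|\mathbf L'\Xi_\theta\|\le\big(1+(1+s)\sqrt r\big)\sqrt{d\,2^{-\ell}} .$$
For any $\delta'\le1/2$ that is inverse polynomial in $s,T,d,1/\delta$, some $\ell=\widetilde O(1)$ makes this at most $\delta'g$. The lowest singular value is then at most $\delta'g$, and the component of $\Xi_\theta$ orthogonal to its singular vector has norm at most $\delta'$.

For a fixed index tuple, $Y$ sends different values of $j$ to disjoint sets of labels $q$, each of size at most $\ell$. Therefore $\|Y\|\le s\sqrt\ell$. Apart from the term (4), $\mathbf L'$ is a known operator of norm at most $\sqrt r+1$. So one query block-encodes $\mathbf L'/\Lambda$, where
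$$\Lambda=s\sqrt{d\ell}+\sqrt r+1=\widetilde O(\sqrt d).$$
Now (T1), with gap $g/\Lambda$, gives the claimed cost.

(ii) Step 2 costs $\widetilde O(k\sqrt d)$ queries.

The states $\xi_\theta$ lie in one real plane, at angle $\arctan(\theta\|h_1-|\bot\rangle\|)$ from $|\bot\rangle$. This angle is $(1/g)$-Lipschitz in $\theta$. Consecutive states $\Xi_\theta$ thus have overlap at least $\cos^{k^2}(1/k)\ge1/2$, as (T2) requires.

(iii) Step 3 costs $\widetilde O(T\sqrt d/k)$ queries.

Let $\Pi'$ project onto the levels $0$ and $K$. The operator $|\xi_1\rangle\langle\xi_1|\Pi'$ has one nonzero singular value, which is at least $g$, with right singular vector $\chi$. By (T1), step (3.1) produces $\widetilde O(T)$ reflections about $\xi_1$.

Compressing $S$ to $\xi_1^{\otimes k}$ gives $(I+k|\xi_1\rangle\langle\xi_1|)/(k+1)$. Consequently
$$\langle\xi_1^{\otimes k}|F|\xi_1^{\otimes k}\rangle=\frac k{k+2}\big(2|\xi_1\rangle\langle\xi_1|-I\big).$$
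Different reflections in a segment use different groups, so these compressions multiply. Compressed to $\Xi_1$, the modified segment is exactly the desired unitary times a known number, which is at least
$$\Big(\frac k{k+2}\Big)^k\ge e^{-2}>\sin\frac\pi{26}.$$
Scale the modified segment so that this number equals $\sin(\pi/26)$, and dilate it to a known unitary with one ancilla qubit. With $Q=|\Xi_1,0\rangle\langle\Xi_1,0|$, tool (T3) executes the segment and restores $\Xi_1$. There are $\widetilde O(T/k)$ segments, each using 12 reflections from Step 1.

Errors add, and each can be made inverse polynomially small at logarithmic cost. The total is $\widetilde O\big((k+T/k)\sqrt d\big)=\widetilde O(T+\sqrt{Td})$. ∎

## IV. Application in the ADDE algorithm

### A. Algorithm

Let $y_j=M^{-1/2}(u^i_j-\bar u_j)_{i=1}^M$, so that $\|y_j\|^2=v_j$. Contracting $y_j\otimes y_j$ to the number $v_j$ takes a map whose norm is of order $\sqrt M$, so we avoid it. Tensor powers $y_j^{\otimes n}$ need no contraction, but their norms differ exponentially in $n$ between features, which makes the program large. We balance them with a rough variance computed from a few fixed training states.

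Put $\eta=\varepsilon/d$. Choose integers $m=O(\log(2C/\eta))$ and $R=O(C^8m^4\log 2d)$, with sufficiently large constants.

***Step 1.*** *Prepare the data state.*

(1.1) Draw $R$ independent uniform pairs $(i_t,i'_t)\in\{1,\dots,M\}^2$ and keep them fixed.

(1.2) Define
$$a_j=\frac12\Big(1\oplus u^0_j\oplus M^{-1/2}(u^i_j)_{i=1}^M\oplus(2R)^{-1/2}\big(u_j^{i_t},u_j^{i'_t}\big)_{t=1}^R\Big).$$
Then $|a\rangle$ is a unit vector, prepared with one query. The quantities $1$, $w_j$, $y_j$ and
$$p_j=(2R)^{-1/2}\big(u_j^{i_t}-u_j^{i'_t}\big)_{t=1}^R$$
are images of $a_j$ under known linear maps of norm at most 3.

***Step 2.*** *Construct the balancing factors.*

(2.1) Put $\widehat v_j=p_j^{\mathsf T}p_j$ and $z_j=1-\widehat v_j/(2C^2)$.

(2.2) Let $c_j$ and $\lambda_j$ be the truncations at degree $D$ of
$$\widehat v_j^{-1/2}=\frac1{\sqrt2\,C}\sum_{n\ge0}\binom{2n}n\frac{z_j^n}{4^n},\qquad \ln\widehat v_j=\ln(2C^2)-\sum_{n\ge1}\frac{z_j^n}n .$$
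Write $\rho_j=c_j^2v_j$. These quantities occur only inside programs and are never read out.

***Step 3.*** *Compute $\ln P(x^0)$.*

(3.1) Use (T4) and Proposition 1 to estimate $d^{-1}\sum_j\|\phi_j\|^2$ for each of the outputs
$$\phi_j=\lambda_j\pm1,\qquad \phi_j=(c_jy_j)^{\otimes t^2},\qquad \phi_j=w_jc_j\,(c_jy_j)^{\otimes(t^2-1)}\qquad(1\le t\le m).\tag{5}$$
Since $(\lambda_j+1)^2-(\lambda_j-1)^2=4\lambda_j$, this gives the averages over $j$ of $\lambda_j$, $\rho_j^{t^2}$ and $w_j^2c_j^2\rho_j^{t^2-1}$.

(3.2) In (1), replace $\ln v_j+w_j^2/v_j$ by
$$\lambda_j+\sum_{t=1}^m\beta_t\Big(\frac{\rho_j^{t^2}-1}{t^2}+w_j^2c_j^2\rho_j^{t^2-1}\Big),\qquad \beta_t=\frac{2(-1)^{t-1}(m!)^2}{(m-t)!\,(m+t)!},\tag{6}$$
and insert the estimated averages.

### B. Complexity analysis

(i) *The rough variances are accurate.* Each $\widehat v_j$ is an average of $R$ independent variables in $[0,2C^2]$ with mean $v_j$. By Hoeffding's inequality, with probability at least $0.9$,
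$$|\widehat v_j-v_j|\le v_j/(4m^2)\quad\text{for all }j.$$
Assume this event. Then $0\le z_j\le1-1/(4C^4)$. Hence some $D=\widetilde O(1)$ makes both $|c_j^2\widehat v_j-1|$ and $|\lambda_j-\ln\widehat v_j|$ at most $\eta/(100m^2)$. In particular,
$$|\ln\rho_j|\le m^{-2},\qquad |\lambda_j+\ln c_j^2|\le\eta/10.\tag{7}$$

(ii) *Expression (6) has error at most $\eta$.* The numbers $\beta_t=\prod_{l\le m,\,l\ne t}l^2/(l^2-t^2)$ are the Richardson weights for extrapolating from the nodes $1,4,\dots,m^2$ to 0. They satisfy $|\beta_t|\le2$. The Lagrange remainder formula gives
$$\Big|f(0)-\sum_t\beta_tf(t^2)\Big|\le m!\max_{[0,m^2]}|f^{(m)}| .$$
Apply this to $f(n)=\rho_j^n$ and to $f(n)=(\rho_j^n-1)/n=\int_0^{\ln\rho_j}e^{nx}dx$. By (7), both have $|f^{(m)}|\le e\,m^{-2m}$. Therefore
$$\Big|\rho_j^{-1}-\sum_t\beta_t\rho_j^{t^2-1}\Big|\le e^2m^{-m},\qquad \Big|\ln\rho_j-\sum_t\beta_t\frac{\rho_j^{t^2}-1}{t^2}\Big|\le e\,m^{-m}.$$
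We also have the identity
$$\ln v_j+w_j^2/v_j=-\ln c_j^2+\ln\rho_j+w_j^2c_j^2/\rho_j ,$$
with $w_j^2c_j^2=O(C^4)$. The error in (6) is thus at most $\eta/10+O(C^4m^{-m})\le\eta$.

(iii) *The outputs (5) have programs of size $\widetilde O(1)$.* Known linear maps are one-step programs, because $a_j$ has a constant coordinate. Tensoring a program with an identity preserves its size.

We also use a concatenation rule. Suppose at most $s_1$ programs, each of size at most $s_2$, realize maps whose consecutive products have norm at most $s_1$. Their concatenation has size at most $s_1s_2^2$, since a consecutive product of its steps consists of whole programs and at most two partial ones.

For a known coefficient $b$, the two steps
$$(\alpha,\alpha')\mapsto(\alpha,\alpha',\alpha p_j),\qquad (\alpha,\alpha',q)\mapsto\Big(\alpha-\frac{q^{\mathsf T}p_j}{2C^2},\ \alpha'+b\alpha\Big)$$
realize $(\alpha,\alpha')\mapsto(z_j\alpha,\alpha'+b\alpha)$ with size $O(C+\sqrt R+|b|)$. Starting from $(1,0)$, a sequence of $D+1$ such maps evaluates a polynomial in $z_j$. Since $|z_j|\le1$, their consecutive products have norm at most $1+\sum|b|$. Hence $c_j$ and $\lambda_j\pm1$ have programs of size $\widetilde O(1)$.

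The same follows for the map $\zeta\mapsto c_j\,\zeta\otimes y_j$, whose norm is $\sqrt{\rho_j}$. By (7), a product of at most $m^2$ of these maps has norm at most $\sqrt e$. A further concatenation, with one multiplication by $w_jc_j$ where needed, gives the remaining outputs. None of these sizes depends on $M$.

(iv) *Total cost.* By (3),
$$|\langle\bot|\chi\rangle|^2=\Big(1+d^{-1}\sum_j\|\phi_j\|^2\Big)^{-1},$$
and $\|\phi_j\|=\widetilde O(1)$. So $T=\widetilde O(1/\eta)$ reflections estimate each of the $2m+2$ averages to error $\eta/(5m)$, with total failure probability at most $0.1$. The average of (6) is then known to error $\eta$, and (1) to error $d\eta=\varepsilon$.

By Proposition 1, with total simulation error $0.01$, the number of queries is
$$\widetilde O\big(1/\eta+\sqrt{d/\eta}\big)=\widetilde O\big(d/\varepsilon+d/\sqrt\varepsilon\big).$$
This proves Theorem 1(a). ∎

## V. Conclusion

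For well-conditioned amplitude-encoded data, the worst-case query complexity of the ADDE score is $\widetilde\Theta(d/\varepsilon+d/\sqrt\varepsilon)$ in the range of Theorem 1. The task of [3] can therefore be solved without a digital oracle, at a cost independent of $M$, but no repair achieves the claimed dependence on $d$. For large training sets, third moments already cost polynomially more, and logarithmic features require the full conversion overhead.

We have not optimized the logarithmic factors or bounded the gate count. The algorithm stores up to $d$ registers, and it would be interesting to know how much of that memory is necessary.

## Appendix A: A lower bound for sums over amplitudes

Let $k\ge1$. Let $\nu_0,\nu_1$ be finitely supported probability measures on points $Z=(Z_1,Z_2)$ of the unit circle, with equal moments up to total degree $2k$. Let $G$ be a real function whose values on the supports lie in an interval of length 1, and suppose
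$$\Delta=|\mathbb E_{\nu_1}G-\mathbb E_{\nu_0}G|>0 .$$
An input consists of points $Z^{ij}$ from the supports, for $i\le b$ and $j\le n$. It is accessed through
$$\psi^i=\frac1{\sqrt n}\sum_{j=1}^n\big(Z_1^{ij}|2j-1\rangle+Z_2^{ij}|2j\rangle\big),\qquad U_i=\exp\Big[\frac\pi2\big(|\psi^i\rangle\langle0|-|0\rangle\langle\psi^i|\big)\Big].$$

**Lemma 2.** Let $n\ge400/\Delta^2$ and $\kappa=n^{1/(2^{k+1}-1)}$. Estimating $\Phi=\sum_{i,j}G(Z^{ij})$ to error $n\Delta/100$ requires $\Omega(b\sqrt{n/\kappa})$ queries, with an absolute implied constant.

*Proof.* We construct an observable that each query changes little, but that a successful algorithm must change by a constant.

*1. One point.* Let $\mathcal K_e=L^2(\nu_e)$ for $e=0,1$, and let $V_t$ be the subspace of polynomials of degree at most $t$. The equal moments identify the two copies of $V_k$ isometrically. On $V_{k-1}$, this identification respects multiplication by $Z_1$ and $Z_2$.

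For $t\le k$, let $\Pi_t$ project onto $V_t\ominus V_{t-1}$. Put $\alpha_0=0$ and $\alpha_t=\kappa(\kappa n)^{-2^{-t}}$ for $t\ge1$. These numbers increase, and
$$\alpha_1^2=\kappa/n,\qquad \alpha_{t+1}^2=\kappa\alpha_t\ \ (t\ge1),\qquad \alpha_{k+1}=1 .$$
Define $\gamma=\sum_{t\le k}(1-\alpha_t)\Pi_t$. It acts on either space, and the identification also makes it a map from either space to the other.

Let $X$ be multiplication by $Z_1$ or $Z_2$, and let $J=X\gamma-\gamma X:\mathcal K_e\to\mathcal K_{1-e}$. The operator $X$ is a Hermitian contraction that raises degree by at most one. Hence, for $t<k$,
$$J\Pi_t=(\alpha_{t+1}-\alpha_t)\Pi_{t+1}X\Pi_t-(\alpha_t-\alpha_{t-1})\Pi_{t-1}X\Pi_t ,$$
where the second term is absent for $t=0$.

Write $J=J_++J_-+JE$, where $J_\pm$ collect the raising and lowering terms and $E=I-\sum_{t<k}\Pi_t$. Then
$$J_\pm^\dagger J_\pm\le\sum_{t<k}\alpha_{t+1}^2\Pi_t\le\frac\kappa nI+\kappa(I-\gamma)(I-E).$$
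Also $\|J\|\le2$, and $E\le\kappa(I-\gamma)E$ because $\alpha_k=1/\kappa$. By the Cauchy–Schwarz inequality,
$$J^\dagger J\le3\big(J_+^\dagger J_++J_-^\dagger J_-+4E\big)\le\frac{6\kappa}nI+12\kappa(I-\gamma).\tag{A1}$$

*2. One state.* On $\mathcal K=\mathcal K_0^{\otimes n}\oplus\mathcal K_1^{\otimes n}$, let $\Gamma$ be the Hermitian contraction with zero diagonal blocks and off-diagonal blocks $\gamma^{\otimes n}$. Let $\Psi:\mathcal K\to\mathbb C^{2n}\otimes\mathcal K$ be multiplication by the vector $\psi$.

For numbers $g_j\in[0,1]$, the sum $\sum_j(1-g_j)\prod_{l\ne j}g_l$ is at most 1, since it is the probability of exactly one success in independent trials. Together with (A1) and $\gamma^2\le\gamma$, this gives
$$\sum_j(J^\dagger J)^{(j)}\prod_{l\ne j}(\gamma^2)^{(l)}\le18\kappa I .$$
Adding the contributions of $Z_1$ and $Z_2$ and dividing by $n$, we obtain
$$\|\Psi\Gamma-\Gamma\Psi\|\le6\sqrt{\kappa/n}.$$
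The same bound holds for the commutator of $\Gamma$ with the generator $\Psi\langle0|-|0\rangle\Psi^\dagger$. Its commutator with the corresponding query therefore has norm at most $3\pi\sqrt{\kappa/n}$.

*3. All states.* Run an algorithm coherently with its input register in the state $\omega^{\otimes b}$, where $\omega=(1\oplus1)/\sqrt2\in\mathcal K$. The observable $\overline\Gamma=b^{-1}\sum_i\Gamma^{(i)}$ initially has expectation 1. A query is a direct sum over $i$ of operators involving only the $i$th input factor. It thus changes this expectation by at most $3\pi b^{-1}\sqrt{\kappa/n}$. Other gates leave it unchanged.

Given an estimator, reduce its failure probability to $10^{-4}$ by constant repetition. Put $\lambda=\pi/(n\Delta)$. Compute the estimate $\widehat\Phi$, apply the phase $e^{\mathrm i\lambda\widehat\Phi}$, and uncompute. The result is within $\pi/100+0.02<0.06$ of the product state $e^{\mathrm i\lambda\Phi}\omega^{\otimes b}$ with blank workspace.

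In $\mathcal K_e^{\otimes n}$, the function $e^{\mathrm i\lambda\sum_jG(Z^{j})}$ is within $\lambda\sqrt n/2<0.08$ of the constant $e^{\mathrm i\lambda n\mathbb E_{\nu_e}G}$. The two constants are negatives of each other. Each factor of the product state is therefore within $0.08$ of a phase times $(1\oplus-1)/\sqrt2$, on which $\Gamma=-1$.

The final expectation of $\overline\Gamma$ is at most $-1+0.16+0.12<0$. This requires $\Omega(b\sqrt{n/\kappa})$ queries. ∎

## Appendix B: Proof of the lower bounds

*1. Choice of measures.* For $\tau\in[0.93,0.96]$ and $\tau'=\pm\sqrt{1-\tau^2}$, let
$$\sqrt2\,Z=(\tau+\tau',\ \tau-\tau').$$
Both coordinates of this pair lie in $[0.56,1.3]$. They differ by at least $0.56$, and their logarithms differ by at least $0.6$.

Put $m=2k+1$. Under $\nu_e$, choose $l\in\{0,\dots,m\}$ of parity $e$ with probability $2^{1-m}\binom ml$. Set $\tau=0.93+0.03\,l/m$, and give $\tau'$ a uniform sign.

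Averaging over the sign turns a polynomial of degree at most $2k$ in $Z$ into one of degree at most $2k$ in $\tau$. Its $m$th finite difference vanishes, so the moments agree. For a smooth function $G(\tau)$, the mean value theorem for finite differences gives
$$\Delta=2^{1-m}(0.03/m)^m|G^{(m)}(\tau_*)|\quad\text{for some }\tau_*\in[0.93,0.96].\tag{B1}$$

Until part 4, take
$$G=\ln(\tau+\tau')+\ln(\tau-\tau')=\ln(2\tau^2-1).$$
Then
$$|G^{(m)}|=(m-1)!\big[(\tau-2^{-1/2})^{-m}+(\tau+2^{-1/2})^{-m}\big]\ge(m-1)! ,$$
so $\Delta\ge e^{-6m}$. With $k=\lceil\log_2\log_2d\rceil$, we have $\Delta\ge1/\mathrm{polylog}\,d$, and $\kappa\le2$ for all $n\le d$.

*2. Theorem 1(b).* Let $n=\lceil\max(400/\Delta^2,100\varepsilon/\Delta)\rceil$ and $b=\lfloor d/(2n)\rfloor$. For suitable $c$ and $d_0$ we have $b\ge1$. Form $u\in\mathbb R^d$ from the $bn$ pairs $\sqrt2Z^{ij}$, padded with ones, and put $x=u/\sqrt d$.

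One query of Lemma 2 prepares $x$. Two queries implement the reflection exchanging $|0\rangle$ and $|x\rangle$, which is a valid analog oracle for $x$.

Take $x^0=x$, with $\lceil M/2\rceil$ training points equal to $x$ and the others equal to $-x$. Then $v_j/u_j^2\ge8/9$ and $w_j^2/v_j$ depend only on $M$. Hence (2) holds, and $\ln P(x^0)$ is a known constant minus $\Phi$. Lemma 2 gives the bound
$$\Omega(b\sqrt n)=\Omega(d/\sqrt n)=\Omega\Big(\frac d{\sqrt{\max(\varepsilon,1)}\,\log^c d}\Big).$$

Next let all $d/2$ pairs be equal, with $\tau'>0$ and either $\tau=0.93$ or $\tau=0.93+2\varepsilon/d$. Since $G'\ge4$, the two scores differ by at least $4\varepsilon$. The oracles differ by $O(\varepsilon/d)$ in norm, so the hybrid argument [23] gives $\Omega(d/\varepsilon)$. Together the two bounds prove Theorem 1(b).

*3. Theorem 2(a).* Let $n=d/2$ and $b=\lfloor c_1d\Delta/\varepsilon\rfloor$, where $c_1\le1$ is a small absolute constant. Then $b\ge1$ and $bd\le M$.

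As training points take all $d$ cyclic shifts of each $\psi^i$, each repeated $\lfloor M/(bd)\rfloor$ times. They form a known fraction $\vartheta\ge1/2$ of the training set. Fill the rest with the uniform vector. One query of Lemma 2 simulates a query to these data.

All features have the same empirical distribution. The variables $\ln u_j$ have mean $\mu=\vartheta\Phi/(bd)$ and a common variance $\sigma^2\le1$. The spread within each pair gives $\sigma^2\ge\frac12(0.3)^2>1/36$, so the assumptions hold.

For a new point, let $q_1$ and $q_2$ be the averages over $j$ of $\ln u^0_j$ and $(\ln u^0_j)^2$. Its logarithmic score minus that of the uniform vector is
$$\frac d{2\sigma^2}(2\mu q_1-q_2).$$
Let $(u^0_j)^2$ alternate between $1/2$ and $3/2$, or between $1/4$ and $7/4$. The resulting vectors $(q_1,q_2)$ are $(-0.0719,0.0806)$ and $(-0.2067,0.2794)$ to four decimals, so they are linearly independent.

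Three score estimates therefore determine $1/\sigma^2$ and $\mu/\sigma^2$ to error $O(\varepsilon/d)$. Since $1/\sigma^2\ge1$ and $|\mu|\le1$, they determine $\Phi$ to error $O(b\varepsilon)$. For small $c_1$ this is at most $n\Delta/100$. Lemma 2 gives $\Omega(b\sqrt d)=\Omega(d^{3/2}\Delta/\varepsilon)$ queries.

*4. Theorem 2(b).* Use the construction of part 3 with $k=1$ and
$$G=(\tau+\tau')^3+(\tau-\tau')^3=6\tau-4\tau^3 .$$
By (B1), $\Delta$ is a positive constant. Also $v_j\ge\frac12(0.28)^2>1/36$, so (2) holds. The sum of third moments equals $\vartheta\Phi/b+(1-\vartheta)d$. Since now $\kappa=n^{1/3}$, Lemma 2 gives $\Omega(b\,d^{1/3})=\Omega(d^{4/3}/\varepsilon)$ queries. ∎

*5. The digital comparison.* Let $x^0$ be the uniform vector, and let each training point be $\pm x^0$, with average sign $\mu\in[1/4,1/2]$. Each summand in (1) equals
$$\ln(1-\mu^2)+\frac{1-\mu}{1+\mu},$$
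whose derivative is bounded away from zero on this interval. The score therefore determines $\mu$ to error $O(\varepsilon/d)$. For large $d$, $\varepsilon\le1$ and $M\ge d/\varepsilon$, this takes $\Omega(d/\varepsilon)$ digital queries by the approximate counting bound of [24].
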